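# A Randomized Scaling Algorithm for the Independent Assignment Problem with $\tilde O((m+nr)\log 2C)$ Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a bipartite graph with $n$ vertices, $m$ arcs, integer arc costs of absolute value at most $C$, and a matroid on each side. We give a randomized algorithm that always returns an optimal $r$-independent assignment, or correctly reports that none exists. Counting a call to an independence oracle as one step, its expected running time is $O((m\log n+nr)\log^4 n\,\log(2rC))$. Thus the factor $\sqrt r$ in the deterministic $O(\sqrt r\,n^2\log(rC))$ bound of Fujishige and Zhang is replaced by $\log^5 n$. For dense graphs and polynomially bounded costs, this is optimal up to logarithmic factors. A deterministic variant solves weighted matroid intersection on $n$ elements, with rank $r$ and integer weights bounded by $C$, in $\tilde O(nr\log 2C)$ time in the same model.

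## 1. Introduction

The independent assignment problem of M. Iri and N. Tomizawa [11] asks for a cheapest matching of size $r$ in a bipartite graph whose end-vertices are independent in two given matroids, one on each side. S. Fujishige and X. Zhang [9] extended the scaling method of J. B. Orlin and R. K. Ahuja [17] to this problem. For $n$ vertices and integer costs bounded by $C$, they obtained the running time $O(\sqrt r\,n^2\log(rC))$ under an independence oracle.

Later work has concentrated on weighted matroid intersection, the case in which the graph is a perfect matching. We write $\tilde O$ to suppress factors polylogarithmic in $n$. For $n$ elements, M. Shigeno and S. Iwata [18] use $\tilde O(nr^{3/2}\log C)$ oracle calls, and Y. T. Lee, A. Sidford and S. C. Wong [13] use $\tilde O(n^2\log C)$ calls and about $n^3$ further operations. Recently A. Ene and H. L. Nguyen [7] gave a randomized algorithm with $\tilde O(nr\log C)$ calls. With the stronger rank oracle, T.-W. Tu [19] needs $\tilde O(nr^{3/4}\log C)$ calls. Without weights, $\tilde O(nr^{3/4})$ independence calls [2] or $\tilde O(n\sqrt r)$ rank calls [5] suffice.

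The usual reduction of independent assignment to matroid intersection takes the $m$ arcs as the ground set. When $m=\Theta(n^2)$, none of the bounds above is then smaller than that of [9]. For the ordinary assignment problem, the factor $\sqrt r$ has been removed by interior point methods [3], [6]. We know of no such result for general matroids, even with zero costs.

We show that $\tilde O((m+nr)\log 2C)$ expected time suffices in the oracle model of [9] (Theorem 8.6). Randomness affects only the running time. Removing the sampling gives a deterministic algorithm that is slower on dense graphs. For weighted matroid intersection it attains the oracle bound of [7], up to logarithmic factors, as a bound on the total time (Corollary 8.8).

The algorithm is a primal-dual augmenting path method in the tradition of [11] and A. Frank [8]. The two bases are kept exactly optimal for the current potential. An arc of the graph, however, may be used before its reduced cost reaches zero. It first waits for a time proportional to its reduced cost, and is then sampled at a rate inversely proportional to that cost. The waiting bounds the cost of the matching. The sampling bounds the total relative change of the reduced costs, and hence the number of times arcs are examined.

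Several ingredients come from earlier work. Sampling arcs to find augmenting paths is due to D. R. Karger and M. S. Levine [12]. Closest to our approach is the algorithm of J. Li [15] for uncapacitated directed maximum flow. It weights arcs inversely to potential differences, is analyzed by a logarithmic energy, and uses dynamic minimum ratio cuts and expander decompositions. Sampling from a cut through the side of smaller volume in each expander appears in [14]; we use random splitting in place of expanders. Binary search in fundamental circuits is from [5] and [16]. Paying for path length with a small loss in optimality goes back to H. N. Gabow and R. E. Tarjan [10], and a related trade-off for matroids is used in [7].

Sections 2 and 3 contain preliminaries and the problem statement. Section 4 gives the sampling data structure, and Section 5 the optimality conditions. The algorithm is described in Sections 6 and 7, and its running time is analyzed in Section 8.

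## 2. Preliminaries on Matroids

We write $X+e$ for $X\cup\{e\}$ and $w(X)$ for $\sum_{e\in X}w(e)$. Logarithms are to base 2. For basic matroid theory see [20].

Let $B$ be a base of a matroid on $E$. For $v\in E-B$, let $C(B|v)$ be the unique circuit in $B+v$. We call $(u,v)$ an *exchange pair* if $u\in B\cap C(B|v)$. Given $w:E\to\mathbf R$, a *tight pair* is an exchange pair with $w(u)=w(v)$. The first two lemmas are standard; see [11] and [9, Lemmas 4.5 and 4.2].

**Lemma 2.1:** *A base $B$ has maximum $w$-weight if and only if $w(u)\ge w(v)$ for every exchange pair $(u,v)$.* □

**Lemma 2.2:** *Let $u_1,\dots,u_q\in B$ and $v_1,\dots,v_q\in E-B$ be distinct. Suppose that each $(u_i,v_i)$ is an exchange pair and that no $(u_i,v_j)$ with $i<j$ is one. Then $B'=(B-\{u_1,\dots,u_q\})\cup\{v_1,\dots,v_q\}$ is a base.* □

**Lemma 2.3:** *Let $B$ be a $w$-maximum base, and let $u_1,\dots,u_q\in B$ and $v_1,\dots,v_q\in E-B$ be distinct. Suppose that each $(u_i,v_i)$ is a tight pair and that no $(u_i,v_j)$ with $i<j$ is one. Then the set $B'$ above is a $w$-maximum base.*

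**Proof:** Sort the pairs by nondecreasing $w(u_i)$, breaking ties by index. Suppose that $i$ precedes $j$ in this order. Then either $w(u_i)<w(v_j)$, or $w(u_i)=w(v_j)$ and $i<j$. By Lemma 2.1 in the first case, and by assumption in the second, $(u_i,v_j)$ is not an exchange pair. Thus Lemma 2.2 applies, and $w(B')=w(B)$. □

**Lemma 2.4** ([5], [16]): *Let $U\subseteq B$ be given as a list, and let $v\notin B$. One independence test decides whether $U$ meets $C(B|v)$. If it does, $O(\log(2|U|))$ tests find the first element of $U$ in $C(B|v)$.*

**Proof:** The set $(B-U)+v$ is independent exactly when $U$ meets $C(B|v)$. Apply binary search to the prefixes of $U$. □

## 3. The Independent Assignment Problem

Let $G=(V^+,V^-;A)$ be a bipartite graph without parallel arcs, with all arcs directed from $V^+$ to $V^-$. Put $V=V^+\cup V^-$, $n=|V|$ and $m=|A|\ge1$. For $M\subseteq A$, let $\partial^+M$ and $\partial^-M$ be its sets of tails and heads. We are given matroids $\mathcal M^+$ on $V^+$ and $\mathcal M^-$ on $V^-$, positive integers $r$ and $C$, and costs $c:A\to\mathbf Z$ with $|c(a)|\le C$.

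An *$r$-independent matching* is a matching $M$ of size $r$ such that $\partial^\pm M$ is independent in $\mathcal M^\pm$. One of minimum cost is an *optimal $r$-independent assignment*. We denote its cost by $\mathrm{OPT}$, and put $\mathrm{OPT}=\infty$ if there is none.

The greedy algorithm detects whether either matroid has rank less than $r$. Otherwise we truncate both to rank $r$. From now on, therefore, all bases have size $r$.

Time is measured on a random access machine with words of $O(\log(nC))$ bits. As in [9], an independence test counts as one step, and we also bound the number of tests separately. Every tested set is a stored list with at most one interval removed and one element added, so it is specified by $O(1)$ pointers.

## 4. Sampling Arcs from a Cut

An arc *leaves* $S\subseteq V$ if only its tail is in $S$, and *enters* $S$ if only its head is in $S$. In either case it *crosses* $S$. We need to maintain a set $F\subseteq A$ under insertions, deletions and the following operation, where $q$ is a power of two with $n^{-O(1)}\le q\le1$.

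**Sample$(S,q)$:** Return each arc of $F$ that crosses $S$ with probability $q$, independently of the other arcs and of the past.

The *mass* of this call is $q$ times the number of arcs of $F$ that cross $S$.

**Lemma 4.1:** *Starting from $F=\emptyset$, consider a sequence of operations of bounded length, each of which may depend on all earlier outcomes. Let $U$ be the number of insertions and deletions, $Q$ the number of calls to Sample, and $W$ their total mass. The sequence can be carried out in expected time*

$$O\big((\mathbf E[Q]+1)\,n\log n+\mathbf E[U+W]\log^2n\big).\tag{4.1}$$

**Proof:** Let $L=\lceil\log m\rceil$. We partition $F$ into layers $F_0,\dots,F_L$. Each layer has its own partition of $V$ into *clusters*, and each arc of the layer has both ends in one cluster. For each layer, every vertex stores a pointer to its cluster and an array of its incident arcs. A deletion then takes $O(1)$ amortized time. Within a layer, $\mathrm{vol}(X)$ denotes the number of incidences between the vertices of $X$ and the arcs of the layer.

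Insertions follow the logarithmic method of [1]. We count all insertions, including the reinsertions described below. At the $t$-th insertion, let $i\le L$ be the largest index such that $2^i$ divides $t$. Move the new arc and all arcs of $F_0,\dots,F_{i-1}$ into $F_i$, and put all ends of arcs of $F_i$ into one new cluster.

Now $|F_i|\le2^i$. This is clear for $i=L$, and for $i<L$ the layers $F_0,\dots,F_i$ were empty just after insertion $t-2^i$. The insertion thus takes $O(2^i)$ time. Among $K$ insertions at most $K/2^i$ have index $i$, so together they take $O(K\log n)$ time.

To perform Sample$(S,q)$, we treat each cluster $X$ of each layer. Let $Y$ be whichever of $X\cap S$ and $X-S$ has smaller volume, with ties broken arbitrarily. All these sets are found in $O(n)$ time per layer. Then do the following.

(a) Select each of the $\mathrm{vol}(Y)$ incidences at $Y$ independently with probability $q$. Return those selected arcs that cross $S$.

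(b) Independently, with probability $q$, *split* $X$: scan all incidences at $Y$, remove the crossing arcs from the layer, and replace $X$ by the clusters $X\cap S$ and $X-S$.

After all clusters have been treated, reinsert the removed arcs.

A crossing arc has exactly one incidence at the set $Y$ of its cluster, so the output has the required distribution. We implement (a) by geometrically distributed skips, each generated in $O(1)$ expected time [4]. Its expected cost is $O(1)$ for each vertex and each selected incidence. The expected number of incidences selected in (a) is $q\,\mathrm{vol}(Y)$, which is also the expected number scanned in (b). It remains to bound the latter.

Let $\Psi$ be the sum of $\mathrm{vol}(X)\log\mathrm{vol}(X)$ over the clusters of all layers, with $0\log0=0$. It is nonnegative and initially zero, and removing arcs does not increase it. An insertion of index $i$ increases $\Psi$ by at most $2^{i+1}(i+1)$. Hence $K$ insertions increase it by $O(K\log^2n)$. A split into parts of volumes $0<x\le y$ decreases it by at least

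$$(x+y)\log(x+y)-x\log x-y\log y\ \ge\ x\log\frac{x+y}{x}\ \ge\ x.\tag{4.2}$$

So only $O(K\log^2n)$ incidences are scanned in total. Finally, the expected number of reinsertions in a call equals its mass. Therefore $\mathbf E[K]\le\mathbf E[U+W]$, and (4.1) follows. □

## 5. Potentials and Approximate Optimality

For a *potential* $p:V\to\mathbf R$, the *slack* of an arc $a=(u,v)\in A$ is

$$s_p(a)=c(a)+p(u)-p(v).\tag{5.1}$$

We call $p$ *feasible* if all slacks are nonnegative. With $\mathcal B^\pm$ denoting the family of bases of $\mathcal M^\pm$, define

$$D(p)=\min_{B\in\mathcal B^-}p(B)-\max_{B\in\mathcal B^+}p(B).\tag{5.2}$$

A feasible potential is *$\gamma$-optimal* if $\mathrm{OPT}\le D(p)+\gamma$ or $\mathrm{OPT}=\infty$.

Following [9], an *independent partial assignment* is a triple $\Delta=(B^+,M,B^-)$ in which $M$ is a matching and $\partial^\pm M\subseteq B^\pm\in\mathcal B^\pm$. Its *sources* are the vertices of $B^+-\partial^+M$, and its *sinks* are those of $B^--\partial^-M$. We say that $\Delta$ is *compatible* with $p$ if $B^+$ is a $p$-maximum base and $B^-$ is a $p$-minimum base. In that case $D(p)=p(B^-)-p(B^+)$. The *excess* of $M$ is

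$$\Gamma=\sum_{a\in M}\max\{0,s_p(a)\}.\tag{5.3}$$

**Lemma 5.1:** *If $p$ is feasible, then $D(p)\le\mathrm{OPT}$. Suppose also that $\Delta$ is compatible with $p$ and $|M|=r$. Then $p$ is $\Gamma$-optimal, and $M$ is optimal if $\Gamma<1$.*

**Proof:** Every $r$-independent matching $M'$ satisfies

$$c(M')=s_p(M')+p(\partial^-M')-p(\partial^+M')\ge D(p).$$

Under the additional assumptions, the same identity gives $\mathrm{OPT}\le c(M)=D(p)+\Gamma\le\mathrm{OPT}+\Gamma$. Both claims follow, since costs are integers. □

Let $\Delta$ be compatible with $p$. Each tight pair $(u,v)$ of $B^+$ for the weights $p$ defines a *tight arc* from $u$ to $v$. Each tight pair $(u,v)$ of $B^-$ for the weights $-p$ defines a tight arc from $v$ to $u$. Thus tight arcs run from $B^+$ to $V^+-B^+$ or from $V^--B^-$ to $B^-$. They are not arcs of $A$ and are never listed explicitly.

**Lemma 5.2:** *Let $\Delta$ be compatible with $p$, and let $\eta>0$. Each of the following changes preserves compatibility.*

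(i) *Round $p$ to multiples of $\eta$, upward on $V^+$ and downward on $V^-$. Then no slack decreases, $D(p)$ decreases by at most $2r\eta$, and $\Gamma$ increases by at most $2r\eta$.*

(ii) *Suppose that all values of $p$ are multiples of $\eta$ and no tight arc leaves $S$. Decrease $p$ by $\eta$ on $S$. Then $D(p)$ increases by $\eta(|S\cap B^+|-|S\cap B^-|)$.*

**Proof:** Rounding is monotone on each side, so it preserves the inequalities of Lemma 2.1. Each value moves by less than $\eta$, in a direction that does not decrease any slack. This proves (i).

In (ii), the inequality for a non-tight exchange pair holds with margin at least $\eta$, so it survives. The inequality for a tight pair can fail only if the corresponding tight arc leaves $S$. The change in $D(p)$ is read off from $D(p)=p(B^-)-p(B^+)$. □

## 6. A Scaling Framework

The algorithm repeatedly halves a bound $\gamma$ on the error of the potential. Procedure Refine$(\gamma,p)$, given in Section 7, takes a feasible potential $p$. It returns a potential $p'$ and a compatible independent partial assignment $(B^+,M,B^-)$ with the following properties.

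(R1) If $|M|=r$, the excess of $M$ with respect to $p'$ is at most $\gamma/2$.

(R2) If $|M|<r$, then $D(p')>D(p)+\gamma$.

(R3) The potential $p'$ is feasible with probability at least $7/8$.

Properties (R1) and (R2) hold for every outcome of the random choices.

**Algorithm Assignment**

**Input:** $G$, $\mathcal M^+$, $\mathcal M^-$, $c$, $r$ and $C$.

**Output:** An optimal $r$-independent assignment, or a report that none exists.

**Step 1:** Put $p=C$ on $V^+$ and $p=0$ on $V^-$. Let $\gamma$ be the least power of two with $\gamma\ge2rC$.

**Step 2:** Run Refine$(\gamma,p)$ and check all slacks of its output $p'$. If one is negative, discard the output and repeat this step.

**Step 3:** If $|M|<r$, report that no $r$-independent matching exists and stop. Otherwise put $p\leftarrow p'$ and $\gamma\leftarrow\gamma/2$. If $\gamma<1$, return $M$; otherwise go to Step 2.

(End)

**Lemma 6.1:** *Given* (R1)–(R3), *the algorithm never gives a wrong answer, and it calls Refine $O(\log(2rC))$ times in expectation.*

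**Proof:** We show that $p$ is $\gamma$-optimal whenever Step 2 begins. The initial potential is feasible with $D(p)=-rC$, and a finite $\mathrm{OPT}$ is at most $rC$.

In Step 3, $p'$ is feasible. If $|M|<r$ and $\mathrm{OPT}$ were finite, (R2) would give $D(p')>\mathrm{OPT}$, contrary to Lemma 5.1. If $|M|=r$, then (R1) and Lemma 5.1 show that $p'$ is $\gamma/2$-optimal, and that $M$ is optimal when $\gamma/2<1$.

There are $O(\log(2rC))$ values of $\gamma$. By (R3), each needs at most $8/7$ calls in expectation. □

## 7. The Refinement Procedure

Put $J=\lceil\log r\rceil$, and let $N$ be the least power of two with $N\ge r(J+1)$. Define

$$T=40N,\qquad\theta=\frac{\gamma}{16N},\qquad h=\lceil\log n\rceil.\tag{7.1}$$

Let $\Lambda$ be the least power of two with $2mT\,e^{-\Lambda/2}\le n^{-3}$. Then $T=O(r\log 2r)$ and $\Lambda=O(\log n)$.

Refine runs in *phases* $k=2^J,2^{J-1},\dots,1$, and phase $k$ uses the step size $\eta=\theta/k$. A phase consists of *searches* for augmenting paths, and a search consists of *rounds*. At any moment, the *level* of $a\in A$ is

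$$\ell(a)=\lfloor s_p(a)/\eta\rfloor+1.\tag{7.2}$$

So $p$ is feasible exactly when all levels are positive.

Levels are computed only for the arcs that are examined. In each phase certain arcs are *active*, and each active arc carries an estimate $\rho(a)$ of its level. To *record* $a$ is to set $\rho(a)$ to the largest power of two not exceeding $\max\{1,\ell(a)\}$. The active arcs with a given value of $\rho$ are stored in one structure from Lemma 4.1. One call to Sample in each structure implements the following operation for the current set $S$.

**Draw$(x)$:** Return each active arc $a$ that crosses $S$ independently with probability $\min\{1,x/\rho(a)\}$.

**Procedure Refine$(\gamma,p)$**

**Input:** A power of two $\gamma\ge1$ and a feasible potential $p$.

**Output:** A potential and a compatible independent partial assignment.

**Step 1:** Put $M=\emptyset$. Find a $p$-maximum base $B^+$ and a $p$-minimum base $B^-$ by the greedy algorithm.

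**Step 2:** For $k=2^J,2^{J-1},\dots,1$, do the following.

(2-1) Put $\eta=\theta/k$ and round $p$ as in Lemma 5.2(i).

(2-2) Declare the arcs that now have $\ell(a)\le T$ active for this phase. Record them in new, initially empty structures.

(2-3) While $r-|M|>k/2$, perform Search.

**Step 3:** Return $p$ and $(B^+,M,B^-)$.

**Cutoff:** If a round is about to begin and $T$ rounds have already been performed in this call to Refine, go directly to Step 3.

(End)

Phase $k$ starts with $r-|M|\le k$, and Lemma 7.1 shows that each completed search enlarges $M$. Hence the phase contains at most $k$ searches, including a possible interrupted one.

A search grows a set $S$, one vertex at a time. Its rounds are numbered $t=1,2,\dots$, and $\tau(v)$ is the round in which $v$ joined $S$. In round $t$, an arc $a=(u,v)\in A$ with $u\in S$ is *eligible* if

$$\ell(a)\le1+\frac k{10}\big(t-\tau(u)+1\big).\tag{7.3}$$

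One round consists of Steps 1–6 below.

**Procedure Search**

**Step 0:** Put $t=1$. Let $S$ consist of the sources, added in any order with $\tau=1$.

**Step 1:** For each $(u,v)\in M$ with $v\in S$ and $u\notin S$, add $u$ to $S$ with parent $v$.

**Step 2:** Add to $S$ each $v\in V^+-S$ that is the head of a tight arc from $S$. Among the tails of such arcs into $v$, the one that joined $S$ first becomes its parent.

**Step 3:** For $i=h,h-1,\dots,0$, perform Draw$(2^{-i})$ and go through the returned arcs. Whenever such an arc $(u,v)$ leaves $S$ and is eligible, add $v$ to $S$ with parent $u$.

**Step 4:** Treat the vertices $v\in(S\cap V^-)-B^-$ in the order in which they joined $S$. For each, add to $S$ all vertices outside $S$ that are heads of tight arcs from $v$, with parent $v$.

**Step 5:** Decrease $p$ by $\eta$ on $S$. Then perform Draw$(\Lambda)$ and record each returned arc.

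**Step 6:** If $S$ contains no sink, put $t\leftarrow t+1$ and go to Step 1. Otherwise let $P$ be a path from a source to a sink given by the parents. Perform in $B^+$ and $B^-$ the exchanges that correspond to the tight arcs of $P$. Remove from $M$ the arcs traversed backward by $P$, add the arcs of $A$ traversed forward, and stop.

(End)

Two observations will be used repeatedly. First, once two vertices are both in $S$, their potential difference is constant for the rest of the search. Second, within a phase levels change only in Step 5, by $-1$ for arcs leaving $S$ and by $+1$ for arcs entering $S$. In particular, active arcs always have level at most $2T$, so a phase uses $O(\log n)$ structures.

**Lemma 7.1:** *Throughout Refine, $(B^+,M,B^-)$ is an independent partial assignment compatible with $p$. Each completed search increases $|M|$ by one.*

**Proof:** Rounding is covered by Lemma 5.2(i). In a round, no vertex of $B^+$ joins $S$ after Step 1, and no vertex of $V^--B^-$ joins after Step 3. Steps 2 and 4 therefore ensure that no tight arc leaves $S$ when Step 5 begins. So Lemma 5.2(ii) covers Step 5.

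Consider the augmentation in Step 6. The reversed arcs of $M$ divide $P$ into vertex-disjoint segments, each running from $B^+$ to $B^-$. A segment consists of one arc of $A$, possibly preceded by a tight arc in $V^+$ and possibly followed by a tight arc in $V^-$. After the reversed arcs are removed from $M$, all vertices of $P$ are unmatched. Adding the arc of $A$ from each segment thus gives a matching with one more arc than before. Its ends lie in the updated sets $B^+$ and $B^-$.

The tight arcs used by $P$ are still tight, by the first observation. Let $(x,y)$ and $(x',y')$ be two of them on the same side of $G$, in this order on $P$. We claim that $(x,y')$ is not a tight arc. Otherwise it was already tight when $y'$ joined $S$, and $x$ had joined before $x'$. In $V^+$ this contradicts the choice of $x'$ as the parent of $y'$ in Step 2. In $V^-$, Step 4 would have added $y'$ while treating $x$.

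Now apply Lemma 2.3 to $B^+$ with weights $p$ and the pairs in the order of $P$. Apply it also to $B^-$ with weights $-p$ and the pairs in the reverse order. The updated sets are a $p$-maximum base and a $p$-minimum base, respectively. □

**Lemma 7.2:** *Suppose that a search in phase $k$, completed or interrupted, performs $R$ rounds. Then it increases $D(p)$ by at least $\theta R/2-r\eta$, and it increases $\Gamma$ by at most $\theta R/10+2r\eta$.*

**Proof:** Let $b_t$ be the number of vertices of $B^-$ that join $S$ in round $t$, so that $\sum_tb_t\le r$. Consider Step 5 of round $t$. Every vertex of $B^-$ that joined in an earlier round is matched, since otherwise the search would have stopped, and its partner is in $S$. The set $S$ also contains more than $k/2$ sources. Hence

$$|S\cap B^+|-|S\cap B^-|\ge k/2-b_t.\tag{7.4}$$

Lemma 5.2(ii) and $\eta k=\theta$ give the first claim.

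The slack of an arc $(u,v)\in M$ can increase only in round $\tau(v)$, because $u$ is in $S$ from the next round on. The changes of $p$ therefore add at most $r\eta$ to $\Gamma$.

An arc $a=(u,v)$ added to $M$ in Step 6 was eligible when $v$ joined $S$, and its slack has not changed since. By (7.2) and (7.3),

$$s_p(a)\le\eta+\frac\theta{10}\big(\tau(v)-\tau(u)+1\big).\tag{7.5}$$

Along $P$ the value of $\tau$ never decreases, and it strictly increases across each reversed arc of $M$. So the integer intervals $[\tau(u),\tau(v)]$ of the added arcs are disjoint subsets of $\{1,\dots,R\}$. At most $r$ arcs are added, and by (7.5) they contribute at most $r\eta+\theta R/10$. Removing arcs from $M$ does not increase $\Gamma$. □

**Lemma 7.3:** *Refine satisfies* (R1) *and* (R2).

**Proof:** Let $R\le T$ be the total number of rounds, and let $p$ and $p'$ be the input and output potentials. Phase $k$ contains one rounding and at most $k$ searches, and $\eta\le k\eta=\theta$. Sum the bounds of Lemmas 5.2(i) and 7.2 over the at most $J+1$ phases. Since $r(J+1)\le N$, we obtain

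$$D(p')-D(p)\ge\theta R/2-3N\theta,\qquad\Gamma\le\theta R/10+4N\theta.\tag{7.6}$$

The second inequality gives $\Gamma\le8N\theta=\gamma/2$. If phase $k=1$ is completed, then $|M|=r$. Thus $|M|<r$ implies that the cutoff occurred and $R=T$. The first inequality then gives $D(p')-D(p)\ge17N\theta>\gamma$. □

We call a round *regular* if

$$\rho(a)/2<\ell(a)<3\rho(a)\quad\text{for all active arcs }a\tag{7.7}$$

holds at its start and at the start of every earlier round of this call to Refine.

**Lemma 7.4:** *The potential is feasible at the end of every regular round. With probability at least $1-n^{-3}$, all rounds are regular. In particular,* (R3) *holds.*

**Proof:** The input potential is feasible, and rounding preserves feasibility. An inactive arc starts its phase at level at least $T+1$, so its level stays positive.

In a regular round every active arc has positive level, and an active arc of level 1 has $\rho(a)=1$. Suppose that such an arc left $S$ in Step 5. Then it also left $S$ throughout Step 3, and it was eligible by (7.3). But Draw$(1)$ returns it with certainty, so its head would have joined $S$. This contradiction proves the first claim.

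Suppose that some round is not regular, and let $a$ violate (7.7) at the start of the first such round. When $a$ was last recorded, the potential was feasible, so $\rho(a)\le\ell(a)<2\rho(a)$ held. Its level has since changed by at least $\rho(a)/2$. Hence, since that recording, $a$ has crossed $S$ in at least $\rho(a)/2$ executions of Step 5 without being returned.

For any given recording, conditional on the past, this event has probability zero if $\rho(a)\le\Lambda$. Otherwise its probability is at most

$$(1-\Lambda/\rho(a))^{\rho(a)/2}\le e^{-\Lambda/2}.$$

There are at most $m(T+J+1)\le2mT$ recordings. The union bound and the choice of $\Lambda$ prove the second claim. Since $n\ge2$, (R3) follows. □

## 8. The Complexity of the Algorithm

Fix one call to Refine, and number its rounds consecutively by $j\le T$. The main task is to bound the total mass of the calls to Sample.

For a regular round $j$ we define the following sums over active arcs, using the values of $\ell$ and $\rho$ at the start of the round.

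- $\mathrm{Out}_j$ is the sum of $1/\ell(a)$ over the arcs leaving $S$ in Step 5.
- $\mathrm{In}_j$ is the sum of $1/\ell(a)$ over the arcs entering $S$ in Step 5.
- $\mathrm{Wait}_j$ is the sum of $1/\ell(a)$ over the ineligible arcs leaving $S$ at the start of Step 3.
- For $0\le i\le h$, $Z_{j,i}$ is the sum of $2^{-i}/\rho(a)$ over the eligible arcs leaving $S$ just before Draw$(2^{-i})$.
- $Z_{j,-1}$ is the sum of $2/\rho(a)$ over the eligible arcs leaving $S$ at the end of Step 3.

If round $j$ is not performed or is not regular, all these quantities are zero. Whether this is so is determined before the round makes any random choice. Note also that $S\cap V^+$ and the eligibility of each arc do not change during Steps 3 and 4.

**Lemma 8.1:** $\sum_j\mathrm{Wait}_j\le10m(J+1)$.

**Proof:** Fix a search in phase $k$ and an arc $a=(u,v)$ that contributes during it. Let $\tau(u)+g-1$ be the last round of the search in which $a$ contributes. In that round $a$ is ineligible, so $\ell(a)>kg/10$. From round $\tau(u)$ until then, $a$ has been leaving $S$, so its level has only decreased.

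Thus $a$ contributes at most $g$ times, each time less than $10/(kg)$. Its total in this search is at most $10/k$. Each of the $J+1$ phases has at most $k$ searches, and the bound follows. □

**Lemma 8.2:** $\mathbf E[Z_{j,i}]\le n$ *for all $j$ and all $-1\le i\le h$.*

**Proof:** We have $Z_{j,h}\le m/2^h\le n$. For $0\le i\le h$, condition on the history up to Draw$(2^{-i})$ in a regular round $j$. Let $z_v$ be the part of $Z_{j,i}$ contributed by arcs with head $v$.

These arcs are returned independently, with probabilities that sum to $z_v$. So $v$ remains outside $S$ with probability at most $e^{-z_v}$. If it does, these arcs contribute $2z_v$ to $Z_{j,i-1}$, and otherwise they contribute nothing. The conditional expectation of $Z_{j,i-1}$ is therefore at most $\sum_v2z_ve^{-z_v}\le2n/e\le n$. □

These two lemmas bound the relative decreases of the levels. The increases are then bounded by a telescoping argument.

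**Lemma 8.3:** $\mathbf E\big[\sum_j(\mathrm{Out}_j+\mathrm{In}_j)\big]=O(m\log^2n+nr\log n)$.

**Proof:** An arc leaving $S$ in Step 5 has been leaving $S$ throughout Step 3. In a regular round $1/\ell(a)<2/\rho(a)$, so $\mathrm{Out}_j\le\mathrm{Wait}_j+Z_{j,-1}$. Lemmas 8.1 and 8.2 give

$$\mathbf E\Big[\sum_j\mathrm{Out}_j\Big]\le10m(J+1)+nT.\tag{8.1}$$

Write $H(x)=1+1/2+\dots+1/x$. Within a phase, define

$$\Phi=\sum_{a\text{ active}}H(\ell(a)).\tag{8.2}$$

Before and after each regular round, all active arcs satisfy $1\le\ell(a)\le2T$. Hence $0\le\Phi\le mH(2T)$ at those times.

In Step 5, a leaving arc decreases $\Phi$ by $1/\ell(a)$, and an entering arc increases it by $1/(\ell(a)+1)\ge1/(2\ell(a))$. So a regular round increases $\Phi$ by at least $\mathrm{In}_j/2-\mathrm{Out}_j$. The regular rounds of a phase are consecutive. Summing over them, and then over the phases, gives

$$\sum_j\mathrm{In}_j\le2\sum_j\mathrm{Out}_j+2m(J+1)H(2T).\tag{8.3}$$

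The lemma follows from (8.1) and (8.3). □

**Lemma 8.4:** *The expected total mass of the calls to Sample in Refine is $O(m\log^3n+nr\log^2n)$.*

**Proof:** In a regular round $1/\rho(a)<3/\ell(a)$. An arc that enters $S$ at some time in Step 3 still enters $S$ in Step 5. An arc that leaves $S$ at some time in Step 3 already left $S$ at the start of that step.

The mass of Draw$(2^{-i})$ is therefore at most $Z_{j,i}+3\cdot2^{-i}(\mathrm{Wait}_j+\mathrm{In}_j)$. The mass of Draw$(\Lambda)$ is at most $3\Lambda(\mathrm{Out}_j+\mathrm{In}_j)$. So the regular rounds have expected total mass at most

$$(h+1)nT+6\,\mathbf E\Big[\sum_j(\mathrm{Wait}_j+\mathrm{In}_j)\Big]+3\Lambda\,\mathbf E\Big[\sum_j(\mathrm{Out}_j+\mathrm{In}_j)\Big].\tag{8.4}$$

By Lemmas 8.1 and 8.3, this is within the claimed bound.

The other rounds have total mass at most $(h+2)mT$, and by Lemma 7.4 they occur with probability at most $n^{-3}$. They add $O(\log^2n)$ to the expectation. □

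**Theorem 8.5:** *Refine makes $O(nr\log2r)$ independence tests and takes $O(m\log^5n+nr\log^4n)$ expected time.*

**Proof:** We implement Steps 2 and 4 of Search by Lemma 2.4. In Step 2, test each $v\in V^+-(B^+\cup S)$ against the list of those $u\in B^+\cap S$ with $p(u)=p(v)$, ordered as they joined $S$. In Step 4, test $v$ against the list of those $u\in B^--S$ with $p(u)=p(v)$. Remove each element found from its list, and repeat until the test fails or the list is empty.

After sorting in $O(n\log n)$ time per round, all these lists are intervals in arrays that store $B^+$ and $B^-$. In Step 4 an element is removed by swapping it to the end of its interval.

Each round has at most $n$ failed tests. Each vertex added in Step 2 or 4 costs $O(\log2r)$ tests. There are at most $r$ searches, each of which adds at most $n$ vertices. Including the greedy algorithm, the number of tests is $O(nT+nr\log2r)=O(nr\log2r)$. Apart from sampling and processing the returned arcs, a round takes $O(n\log n)$ time and the start of a phase takes $O(m+n)$ time.

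Refine uses $O(\log^2n)$ sampling structures in all, and it makes $T(h+2)\cdot O(\log n)=O(r\log^3n)$ calls to Sample. The expected number of returned arcs equals the expected total mass. Each returned arc needs $O(1)$ time and causes at most one deletion and one insertion. There are at most $m(J+1)$ further insertions at the starts of the phases. Lemmas 4.1 and 8.4 now give the time bound. □

We arrive at the main result.

**Theorem 8.6:** *Let $G$ have $n$ vertices, $m$ arcs and integer costs of absolute value at most $C$, and let the matroids be given by independence oracles. Algorithm Assignment returns an optimal $r$-independent assignment, or correctly reports that none exists. It makes $O(nr\log(2r)\log(2rC))$ oracle calls in expectation. Counting each call as one step, its expected running time is*

$$O\big((m\log n+nr)\log^4n\,\log(2rC)\big).\tag{8.5}$$

*In particular, the expected running time is $O(n^2\log^5n\,\log(2rC))$ for every $r$.*

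**Proof:** Lemmas 7.3 and 7.4 establish (R1)–(R3). Theorem 8.5 holds for every feasible input potential, so it applies to each call of Refine conditional on the earlier calls. Lemma 6.1 then gives correctness and both bounds.

It remains to check the size of the numbers. Since $\gamma\ge1$, $N$ and $k$ are powers of two, all potentials are multiples of $1/(16N2^J)$. One call to Refine changes each value of $p$ by at most $(T+J+1)\theta<3\gamma$, and only one output is kept for each $\gamma$. Hence all values are $O(rC)$ in absolute value and fit in $O(1)$ words. □

The dependence on $n$ cannot be improved by more than logarithmic factors. Take a complete bipartite graph with $n/2$ vertices on each side, free matroids and zero costs. An algorithm that is always correct must read the cost of every arc outside its output, since changing any such cost to $-1$ would make that output non-optimal. It therefore reads at least $n^2/4-r$ costs.

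On sparse graphs the sampling is unnecessary.

**Theorem 8.7:** *Under the assumptions of Theorem 8.6, the problem can be solved deterministically with $O(nr\log(2r)\log(2rC))$ oracle calls and in $O((m+n\log n)\,r\log(2r)\log(2rC))$ time.*

**Proof:** Omit the estimates $\rho$ and all calls to Draw. In Step 3 of Search, go through all arcs of $A$ once in place of the returned arcs. Lemmas 7.1–7.3 remain valid, because their proofs do not depend on which eligible arcs are found.

An arc of level 1 with its tail in $S$ is always eligible, so no such arc leaves $S$ in Step 5. The potential thus stays feasible, and no call to Refine is repeated. A round takes $O(m+n\log n)$ time, and the oracle calls are counted as in Theorem 8.5. □

**Corollary 8.8:** *Let two matroids on $n$ elements be given by independence oracles, and let $r\ge1$ be the smaller of their ranks. For integer weights of absolute value at most $C$, a maximum-weight common independent set can be found deterministically with $O(nr\log(2r)\log(2rC))$ oracle calls and in $O(nr\log n\log(2r)\log(2rC))$ time.*

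**Proof:** Add the same $r$ new elements of weight zero to both matroids as coloops. Every common independent set then extends to one of size $r$ and equal weight. Conversely, deleting the new elements preserves common independence and weight.

Let $V^+$ and $V^-$ be copies of the enlarged ground set. Join the two copies of each element by an arc whose cost is the negative of its weight. This graph has $O(n)$ vertices and arcs, and Theorem 8.7 applies. □
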